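# Conditional Diffusion Under Complementary Constraints: Reciprocity and Rigidity of the Output Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based diffusion samplers steer the observed component of a signal with the measurement and the hidden component with the unconditional score. Aghapour, Bayraktar and Cohen bound the resulting error by a mutual information between the two components. That bound is unchanged when the components are exchanged, but the sampler is not. We ask how the outputs for a mask and for its complement are related, and when either can be correct.

With exact scores and a full noise schedule, the two output densities satisfy $q(u\mid b)\,q'(b\mid u)\ge p(u,b)$ pointwise. This is a case of a pointwise Shearer inequality for balanced families of masks. The true conditionals generally violate it, which gives dimension-free lower bounds on the error of the generated sample itself. We also prove a rigidity theorem. The early-stopped sampler is exact if and only if the two components are independent, and the same holds at zero noise whenever the posteriors overlap. Without overlap, exactness can return: the sampler recovers every prior whose secants stay uniformly below $45^\circ$ from the measured subspace, and this angle is sharp.

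## 1. Introduction

A pretrained diffusion model can be applied to a linear inverse problem without further training. Let $Z\sim\mu$ be a signal in $\mathbb R^d$, observed through $AZ$, where $A$ has full row rank. Let $P_\perp$ and $P_\parallel$ be the orthogonal projections onto the row space and the kernel of $A$, and set
$$B=P_\perp Z,\qquad U=P_\parallel Z .$$
The measurement reveals the normal component $B$. The task is to draw the tangent component $U$ from the posterior $\mu^b=\operatorname{Law}(U\mid B=b)$.

The replacement method and the denoising diffusion null-space model (DDNM) use the exact conditional drift in the normal directions and the unconditional score in the tangent directions (Song et al., 2021; Wang et al., 2023). Aghapour et al. (2026) add a Langevin initialization at a noise level $t^*$. They bound the pathwise Kullback–Leibler (KL) error of the denoising stage by $I(U;B\mid X_{t^*})$, where $X_t$ is the noised signal, and they also give a pathwise lower bound.

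A pathwise lower bound does not show that the sample is wrong, because a process can follow the wrong trajectories and still end with the right law. We will see that this happens for the present sampler. To decide when the output is correct, one needs an obstruction that survives after the trajectory has been integrated out.

We find one by following the symmetry of the bound. Let $A^c$ be a complementary measurement, which reveals $U$ and hides $B$. The same model gives a sampler for $A^c$ with the same guarantee. *How are the two outputs related, and for which priors can they be correct?*

Write $q(u\mid b)$ and $q'(b\mid u)$ for the two output densities when $t^*=\infty$. We prove that
$$q(u\mid b)\;q'(b\mid u)\;\ge\;p(u,b). \tag{1.1}$$
The true conditionals violate (1.1) wherever $0<p(u,b)<p(u)p(b)$. Thus every possible pair that is rarer than it would be under independence is overproduced by at least one of the two samplers. A related argument treats a single mask and characterizes exactness.

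### 1.1 Related Work

Trippe et al. (2023) show that replacement has an irreducible error by studying the joint law of its steps, and they work out a bivariate Gaussian case. Liang et al. (2025) and Aghapour et al. (2026) prove terminal upper bounds by accumulating the score mismatch. Bounoua et al. (2023) relate inpainting error to the rates at which the two blocks lose information. Gupta et al. (2024) prove worst-case hardness of posterior sampling. We know of no earlier lower bound on this sampler's output error that applies prior by prior in this generality.

Writing an output density as a conditional expectation of a path weight is an established technique (Huang et al., 2021). Porteous et al. (2026) use it to obtain an exact bias formula for diffusion posterior sampling, a different algorithm. Lemma 1 below is a formula of this kind. Our new step is to eliminate the path expectation, either by multiplying over masks or by averaging under an independent reference law. Giapitzakis et al. (2026) go beyond path-space analysis for a different source of error, an imperfect unconditional score.

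Several ingredients come from elsewhere. The splitting of a joint path law into two causal factors goes back to Marko (1973) and Massey (1990). Lehec (2013) uses the additivity of drift energy over projections to prove entropic Brascamp–Lieb inequalities, and Kong et al. (2023) express pointwise likelihoods through denoising errors. Our time change is that of stochastic localization (Eldan, 2013; Montanari, 2023).

For singular priors, Rout et al. (2023) study inpainting on a linear subspace. Leong and Traonmilin (2025) prove recovery for a deterministic iteration under a restricted isometry condition, with applications to convex sets and low-rank Gaussian mixtures. Our recovery theorem uses their view of the denoiser as an approximate projection. It concerns the stochastic sampler, allows arbitrary priors, and has a sharp constant.

### 1.2 Contributions

First, we characterize exactness. In the terminal metric of Aghapour et al., the error vanishes if and only if $U$ and $B$ are independent, with a dimension-free quantitative version for bounded priors (Theorem 2). At zero noise the same equivalence holds under an overlap condition that covers all positive densities (Theorem 3). Both results hold for every Langevin level $t^*$.

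Second, we prove (1.1) and its extension to balanced families of measurements (Theorem 4). It yields lower bounds on the output error in total variation and Rényi divergence and, for Gaussian priors, in KL divergence (Corollaries 5 and 6). Proposition 7 shows that (1.1) is sharp.

Finally, we prove a sharp angle condition for exact recovery (Theorem 8). For random measurements of a codebook of subexponential size, it places the threshold for exactness at half the ambient dimension (Corollary 9).

### 1.3 Organization

Section 2 defines the sampler and computes its likelihood ratio. Section 3 treats exactness, Section 4 reciprocity, and Section 5 singular priors. The longer proofs are in the appendices.

## 2. Methodology

We use the idealization of Aghapour et al. (2026): exact scores, continuous time, and a fully mixed Langevin stage. Deterministic samplers and repeated resampling are outside our scope.

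Let $X_t$ be $Z$ plus an independent Brownian motion at time $t$. Write $p_t$ for its density and $p_t^\parallel,p_t^\perp$ for the densities of its two components. Given $b$, the sampler draws its normal component at level $t^*$ from $\mathcal N(b,t^*P_\perp)$, and then its tangent component from $p_{t^*}(x^\parallel\mid x^\perp)$. It continues with
$$dY_\tau=\Big(P_\parallel\nabla\log p_t(Y_\tau)+\frac{b-P_\perp Y_\tau}{t}\Big)d\tau+d\bar W_\tau,\qquad t=t^*-\tau . \tag{2.1}$$
We denote its state at noise level $t$ by $\hat X_t$.

Put $\gamma=1/t$ and $\gamma^*=1/t^*$, and define
$$\Phi_\gamma(\theta)=\int e^{\theta\cdot z-\gamma\|z\|^2/2}\,\mu(dz)=\frac{p_t(t\theta)}{\varphi_t(t\theta)},\qquad m_\gamma=\nabla\log\Phi_\gamma , \tag{2.2}$$
where $\varphi_t$ is the $\mathcal N(0,tI)$ density. Thus $m_\gamma(\theta)=\mathbb E[Z\mid X_t=t\theta]$. Define $\Phi^\perp$ and $m^\perp$ in the same way from the law $\mu^\perp$ of $B$, and $\Phi^\parallel$ from the law $\mu^\parallel$ of $U$. By Tweedie's formula, $\theta_\gamma=\gamma\hat X_{1/\gamma}$ solves
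$$d\theta_\gamma=\big(P_\parallel m_\gamma(\theta_\gamma)+b\big)\,d\gamma+dW_\gamma,\qquad \gamma\ge\gamma^*. \tag{2.3}$$
We allow $t^*=\infty$, meaning $\gamma^*=0$ and $\theta_0=0$. This is the projection sampler with a full noise schedule and no Langevin stage.

**Assumption 2.1.** $\mathbb E\|Z\|^2<\infty$. If $t^*=\infty$, then also $\mathbb Ee^{c\|Z\|}<\infty$ for some $c>0$.

This assumption is in force throughout. The drift is smooth and has linear growth, locally uniformly in $\gamma>0$ (Aghapour et al., 2026, Appendix A). The exponential moment makes it bounded and Lipschitz in $\theta$ near $(\gamma,\theta)=(0,0)$. Hence (2.3) has a unique nonexplosive solution.

Let $\hat{\mathbb P}^b$ be the law of this solution, and let $\hat{\mathbb P}=\int\hat{\mathbb P}^b\,\mu^\perp(db)$. Let $\mathbb W_z$ be the law of $\theta_\gamma=\gamma z+W_\gamma$, with expectation $\mathbb E_z$. The true process has law $\mathbb P=\int\mathbb W_z\,\mu(dz)$. We use the filtration $\mathcal F_\gamma=\sigma(\theta_s:\gamma^*\le s\le\gamma)$.

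An *output law* $\hat\mu$ is any vague limit point, as $t\downarrow0$, of the law of $\hat X_t$ under $\hat{\mathbb P}$. It has mass at most one. When the state converges, $\hat\mu$ is simply the joint law of the observation and the generated completion. In that case $\mathrm{KL}(\mu\|\hat\mu)$ and $\mathrm{TV}(\mu,\hat\mu)=\sup_E|\mu(E)-\hat\mu(E)|$ are the conditional errors averaged over $B$.

The sampler is *exact* if $\mu$ is its only output law. We write $r$ for the density, with respect to $\mu$, of the absolutely continuous part of $\hat\mu$.

For a symmetric matrix $M$, set
$$\Lambda_\gamma(M)=\int_{\gamma^*}^\gamma Mm_s(\theta_s)\cdot d\theta_s-\frac12\int_{\gamma^*}^\gamma m_s(\theta_s)\cdot Mm_s(\theta_s)\,ds .$$
This functional is linear in $M$. Also set
$$h_\gamma=P_\perp m_\gamma-m_\gamma^\perp,\qquad d\beta_\gamma=P_\perp d\theta_\gamma-m^\perp_\gamma(\theta_\gamma)\,d\gamma .$$

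**Lemma 1.** *On $\mathcal F_\gamma$, the likelihood ratio $D_\gamma=d\hat{\mathbb P}/d\mathbb P$ is*
$$D_\gamma=\frac{\Phi^\perp_\gamma(\theta_\gamma)}{\Phi^\perp_{\gamma^*}(\theta_{\gamma^*})}\,e^{-\Lambda_\gamma(P_\perp)}
=\exp\Big(-\int_{\gamma^*}^\gamma h_s\cdot d\beta_s+\frac12\int_{\gamma^*}^\gamma\|h_s\|^2ds\Big). \tag{2.4}$$
*It converges $\mathbb P$-almost surely to a limit $D_\infty$, and every output law satisfies*
$$r(z)\ge\mathbb E_z[D_\infty]\qquad\text{for }\mu\text{-almost every }z. \tag{2.5}$$

*Proof.* We have $d\mathbb P/d\mathbb W_0=\Phi_\gamma(\theta_\gamma)$ on $\mathcal F_\gamma$. Since $\partial_\gamma\Phi+\frac12\Delta\Phi=0$, Itô's formula gives
$$\Phi_\gamma(\theta_\gamma)=\Phi_{\gamma^*}(\theta_{\gamma^*})\,e^{\Lambda_\gamma(I)}. \tag{2.6}$$
On finite intervals the drift in (2.3) is almost surely square integrable under both $\hat{\mathbb P}^b$ and $\mathbb W_0$. The two laws are therefore equivalent on $\mathcal F_\gamma$, with the Girsanov density (Liptser and Shiryaev, 2001, Chapter 7). Including the initial law, we obtain
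$$\frac{d\hat{\mathbb P}^b}{d\mathbb W_0}=e^{b\cdot\theta_\gamma-\gamma\|b\|^2/2}\;\frac{\Phi_{\gamma^*}(\theta_{\gamma^*})}{\Phi^\perp_{\gamma^*}(\theta_{\gamma^*})}\;e^{\Lambda_\gamma(P_\parallel)}. \tag{2.7}$$
Integrating over $b$ and dividing by (2.6) gives the first expression in (2.4). Applying (2.6) to $\Phi^\perp$ and completing the square gives the second.

The process $D$ is a nonnegative $\mathbb P$-martingale, so it converges. Under $\mathbb P$ we also have $\theta_\gamma/\gamma\to Z$. For continuous, compactly supported $f\ge0$, Fatou's lemma along the sequence defining $\hat\mu$ gives
$$\int f\,d\hat\mu=\lim_n\mathbb E\big[D_{\gamma_n}f(\theta_{\gamma_n}/\gamma_n)\big]\ge\mathbb E\big[D_\infty f(Z)\big].$$
This proves (2.5). ∎

*Toy binary illustration.* Let $U,B\in\{-1,1\}$ have joint law
$$p(u,b)=\frac{1+\rho ub}{4},\qquad 0\le\rho<1, \tag{2.8}$$
and take $t^*=\infty$. By symmetry $q'(b\mid u)=q(u\mid b)$, so (1.1) reads $q(u\mid b)\ge\sqrt{p(u,b)}$. Using both values of $u$, we get
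$$\tfrac12\sqrt{1-\rho}\;\le\; q(-b\mid b)\;\le\;1-\tfrac12\sqrt{1+\rho}.$$
If the true probability of disagreement is $1\%$, the sampler disagrees at least $7\%$ of the time. For small $\rho$, both bounds equal $\frac12-\frac\rho4+O(\rho^2)$, against the true value $\frac12-\frac\rho2$. To first order, the sampler reproduces half of the correlation.

## 3. Exactness and Terminal Lower Bounds

We begin with the terminal error of Aghapour et al. (2026), in which the sampler stops at a level $t_0\in(0,t^*)$:
$$\mathcal E(t_0)=\mathbb E_B\,\mathrm{KL}\Big(\operatorname{Law}(X^\parallel_{t_0}\mid B)\,\Big\|\,\operatorname{Law}(\hat X^\parallel_{t_0}\mid B)\Big).$$

**Theorem 2.** *Let $0<t_0<t^*\le\infty$. Then $\mathcal E(t_0)=0$ if and only if $U$ and $B$ are independent. If moreover $\|Z\|\le R$ almost surely and $t^*\ge2t_0$, then*
$$\mathcal E(t_0)\;\ge\;\frac1{36}\,e^{-29R^2/t_0}\;I\big(X^\parallel_{2t_0};X^\perp_{2t_0}\big)^4 . \tag{3.1}$$

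**Remark.** Errors made at different noise levels can therefore never cancel completely, whatever the prior. The constant and the exponent in (3.1) are not optimized. The bound shows that, at a fixed value of $R^2/t_0$, near exactness forces near independence uniformly in the dimension.

At zero noise an additional hypothesis is needed.

**Assumption 3.1 (overlap).** There is a probability measure $\nu$ on $\ker A$ such that $\nu\ll\mu^b$ for $\mu^\perp$-almost every $b$.

This holds for every positive density, and in particular for the Gaussian-mixture model $Z=S+\varepsilon N$ of Aghapour et al. For a finitely supported prior, it says that some completion is compatible with every observation.

**Theorem 3.** *Let Assumption 3.1 hold and let $0<t^*\le\infty$. Then the sampler is exact if and only if $U$ and $B$ are independent. If they are dependent, every output law satisfies*
$$\int\log r(u+b)\,\mu^\perp(db)>0\qquad\text{for }\nu\text{-almost every }u. \tag{3.2}$$

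**Remark.** Inequality (3.2) gives the direction of the bias. Fix a completion $u$ and pair it with an independently drawn observation. In geometric mean, the sampler gives $u$ strictly more weight than the posterior does.

## 4. Reciprocity and Average Error Bounds

We now compare several measurements of the same prior.

**Assumption 4.1.** The prior has a Lebesgue density or is countably supported. We write $p$ for its density or mass function.

Call measurements $A_1,\dots,A_n$, with positive weights $w_i$ summing to one, *balanced at level $\alpha$* if
$$\sum_iw_iP_\perp^i=\alpha I .$$
A mask and its complement, with equal weights, are balanced at level $\frac12$. The cyclic translates of any pixel mask, equally weighted, are balanced at the fraction of pixels observed.

Let $p^{\perp,i}$ be the density or mass function of $P^i_\perp Z$. Let $\hat\mu_i$ be an output law for $A_i$, with ratio $r_i$. On $\{p>0\}$, put
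$$q_i(z)=\frac{r_i(z)\,p(z)}{p^{\perp,i}(P^i_\perp z)} .$$
This is the density with which sampler $i$, on seeing $P_\perp^iz$, returns the completion $P^i_\parallel z$.

**Theorem 4.** *Let Assumption 4.1 hold, and let the measurements be balanced at level $\alpha$. If $t^*=\infty$, then for $\mu$-almost every $z$,*
$$\prod_iq_i(z)^{w_i}\;\ge\;p(z)^{1-\alpha}. \tag{4.1}$$
*If all samplers start from the same finite level $t^*$, then (4.1) holds with the right side multiplied by $\mathbb E[1/G_{t^*}(z+\sqrt{t^*}\,\xi)]$, where $\xi\sim\mathcal N(0,I)$ and*
$$G_t(x)=p_t(x)^{-\alpha}\prod_ip_t^{\perp,i}(P^i_\perp x)^{w_i}.$$

**Remark.** For coordinate masks, Shearer's entropy inequality (Chung et al., 1986) says that the *true* conditionals satisfy the logarithm of (4.1) on average over $z$. The samplers satisfy it at almost every point. They must therefore differ from the true conditionals wherever those violate it.

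For the rest of this section, take $t^*=\infty$. For the pair $A,A^c$, inequality (4.1) is (1.1). Let $\hat\mu,\hat\mu'$ be the two output laws, and let $\pi=\mu^\parallel\otimes\mu^\perp$ have density $\bar p$. Thus $\pi$ is the output of a sampler that ignores its observation. We write $\mathsf D_k$ for the Rényi divergence of order $k$.

**Corollary 5.** *Let Assumption 4.1 hold.*

*(i) The average output is close to the midpoint of $\mu$ and $\pi$:*
$$\mathrm{TV}\Big(\frac{\hat\mu+\hat\mu'}2,\frac{\mu+\pi}2\Big)\le1-\int\sqrt{p\bar p}.$$

*(ii) If $p\ge\lambda\bar p$ for some $\lambda>0$, then*
$$\mathrm{TV}(\mu,\hat\mu)+\mathrm{TV}(\mu,\hat\mu')\ge\frac{2\sqrt\lambda}{1+\sqrt\lambda}\,\mathrm{TV}(\mu,\pi).$$

*(iii) If $\pi\ll\mu$, then*
$$\mathrm{KL}(\pi\|\hat\mu)+\mathrm{KL}(\pi\|\hat\mu')\le\mathrm{KL}(\pi\|\mu), \tag{4.2}$$
*and for every $k>2$,*
$$\mathsf D_k(\hat\mu\|\mu)+\mathsf D_k(\hat\mu'\|\mu)\ge\frac{k-2}{k-1}\,\mathsf D_{k/2}(\pi\|\mu). \tag{4.3}$$

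*Proof.* Inequality (1.1) says that $rr'\ge\bar p/p$ on $\{p>0\}$. By the arithmetic–geometric mean inequality, both measures in (i) dominate the measure with density $\sqrt{p\bar p}$. Both have mass at most one, which gives (i).

For (ii), let $E=\{\bar p>p\}$. Then
$$\hat\mu(E)+\hat\mu'(E)-2\mu(E)\ge2\int_E\big(\sqrt{p\bar p}-p\big)=2\int_E(\bar p-p)\frac{\sqrt p}{\sqrt p+\sqrt{\bar p}},$$
and the last fraction is at least $\sqrt\lambda/(1+\sqrt\lambda)$.

For (4.2), integrate $\log\frac{\bar p}{rp}+\log\frac{\bar p}{r'p}\le\log\frac{\bar p}p$ against $\pi$. For (4.3), take logarithms in
$$\int r^kd\mu\int (r')^kd\mu\ge\Big(\int(rr')^{k/2}d\mu\Big)^2\ge\Big(\int(\bar p/p)^{k/2}d\mu\Big)^2 .\qquad∎$$

**Remark.** The right side of (4.2) is the lautum information between $U$ and $B$ (Palomar and Verdú, 2008). Measured by $\mathrm{KL}(\pi\|\cdot)$, one of the two samplers retains at most half of the dependence in the prior. If $p/\bar p=1+O(\delta)$, the right side of (i) is $O(\delta^2)$, so the halving in the toy example is a general phenomenon. The right side of (4.3) is additive over independent blocks and can grow linearly with the dimension.

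For Gaussian priors we obtain such a bound in the direction of KL divergence used by Aghapour et al.

**Corollary 6.** *Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. For a family balanced at level $\alpha$, let $H_i$ be the orthogonal projection onto the range of $\Sigma^{1/2}A_i^\top$. Then*
$$\sum_iw_i\,\mathrm{KL}(\mu\|\hat\mu_i)\ge\frac14\Big\|\Big(\alpha I-\sum_iw_iH_i\Big)_+\Big\|_F^2,$$
*where $(\cdot)_+$ is the positive part of a symmetric matrix. In particular, if $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations of $U$ and $B$, then*
$$\mathrm{KL}(\mu\|\hat\mu)+\mathrm{KL}(\mu\|\hat\mu')\ge\frac18\sum_j\rho_j^2\ge\frac{1-\rho_1^2}4\,I(U;B). \tag{4.4}$$

**Remark.** At $t^*=\infty$ the pathwise upper bound of Aghapour et al. becomes $I(U;B)$. By (4.4), one of the two outputs attains it up to a factor that depends only on $\rho_1$.

The next proposition shows the limits of these results.

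**Proposition 7.**

*(a) Let $\mu$ be finitely supported with $\pi\ll\mu$. Run the two samplers on the prior $\operatorname{Law}(\varepsilon U+B)$, and label its atoms by $(u,b)$. As $\varepsilon\downarrow0$,*
$$q(u\mid b)\to p(u\mid b),\qquad q'(b\mid u)\to p(b).$$

*(b) For the prior (2.8), as $\rho\uparrow1$, we have $\mathrm{KL}(\mu\|\hat\mu)+\mathrm{KL}(\mu\|\hat\mu')\to0$, although $I(U;B)\to\log2$.*

**Remark.** By (a), equality in (1.1) and (4.2) is approached for every positive joint table. By (b), the dependence on $\lambda$ in Corollary 5(ii) cannot be removed, and the first inequality in (4.4) does not extend to all priors. We do not know whether a nontrivial analogue of (4.3) holds for $1\le k\le2$.

## 5. Exact Recovery for Singular Priors

We finally consider priors whose posteriors do not overlap. Here the sampler can correct its early mistakes completely.

**Theorem 8.** *Let $0<t^*\le\infty$, let $z\in\operatorname{supp}\mu$, and run the sampler with $b=P_\perp z$.*

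*(a) Suppose that, for some $L<1$,*
$$\|P_\parallel(z'-z)\|\le L\,\|P_\perp(z'-z)\|\qquad\text{for all }z'\in\operatorname{supp}\mu .$$
*Then $\hat X_t\to z$ almost surely as $t\downarrow0$.*

*(b) Suppose that the support is finite and has at least two points. Suppose also that $\|P_\parallel v\|>\|P_\perp v\|>0$ for every difference $v$ of distinct support points. Then, with positive probability, $\hat X_t$ converges to a point outside the support.*

**Remark.** By (a), the sampler is exact for every prior carried by the graph of an $L$-Lipschitz map $b\mapsto u$ with $L<1$. If $U$ is not constant, such a prior still has $\mathcal E(t_0)>0$ for all $t_0\in(0,t^*)$, and hence positive pathwise error. So Assumption 3.1 cannot be dropped from Theorem 3. Part (b), applied to two points, shows that the statement fails for every $L>1$. We leave the general case $L=1$ open.

**Corollary 9.** *For each $d$, let the prior have $N_d\ge2$ support points, with $\log N_d=o(d)$. Let the row space of $A$ be uniformly random of dimension $m$, with $m/d\to\alpha\in(0,1)$. With probability tending to one, the sampler is exact if $\alpha>\frac12$ and is not exact if $\alpha<\frac12$.*

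*Proof.* Fix $\eta<|\alpha-\frac12|$. For a fixed unit vector $v$, the probability that $\big|\|P_\perp v\|^2-m/d\big|>\eta$ decays exponentially in $d$ (Dasgupta and Gupta, 2003, Lemma 2.2). Also $P_\perp v\ne0$ almost surely. Take a union bound over the normalized differences of support points and apply Theorem 8. ∎

In this setting one measurement already determines the signal almost surely. The threshold at $d/2$ is therefore a property of the sampler.

## Appendix A. Proofs of Theorems 2 and 3

Both proofs evaluate $D_\gamma$ under a law for which the two components are independent. Under such a law $1/D$ is a local martingale, so $\log D$ has positive mean unless $h$ vanishes. Jensen's inequality transfers this sign to the output.

For a probability measure $\nu$ on $\ker A$, define
$$\Pi_\nu=\int\mathbb W_z\,(\nu\otimes\mu^\perp)(dz),\qquad J_\gamma(\nu)=\frac12\,\mathbb E_{\Pi_\nu}\int_{\gamma^*}^\gamma\|h_s(\theta_s)\|^2ds .$$

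**Lemma 10.** *For $\gamma^*<\gamma\le\infty$, the negative part of $\log D_\gamma$ is $\Pi_\nu$-integrable, and*
$$\mathbb E_{\Pi_\nu}\log D_\gamma=J_\gamma(\nu)\in[0,\infty].$$
*If $U$ and $B$ are dependent, then $J_\gamma(\nu)>0$.*

*Proof.* Under $\Pi_\nu$, the normal path has density $\Phi^\perp_\gamma(\theta_\gamma)$ with respect to Wiener measure. By Girsanov's theorem, $\beta$ is a Brownian motion in the filtration of that path. The tangent path is independent of the normal path, so $\beta$ is also an $(\mathcal F_\gamma)$-Brownian motion.

Put $V=\int_{\gamma^*}^\gamma\|h_s\|^2ds$. If $\mathbb EV<\infty$, the stochastic integral in (2.4) is an $L^2$-bounded martingale, and the identity follows. In general, a time change gives a scalar Brownian motion $w$ such that
$$\log D_\gamma=\frac V2-w_V\ge\frac V4-\sup_{s\ge0}\Big(w_s-\frac s4\Big),$$
with $\log D_\infty=+\infty$ on $\{V=\infty\}$. The supremum is exponentially distributed. This proves the integrability claim, and also the identity when $\mathbb EV=\infty$.

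Suppose that $J_\gamma(\nu)=0$. Each $\theta_s$ has a positive density and each $h_s$ is continuous, so $h_s\equiv0$ for some $s>0$. Since $h_s=P_\perp\nabla\log(\Phi_s/\Phi_s^\perp)$, the ratio $\Phi_s/\Phi_s^\perp$ depends only on $\theta^\parallel$. By (2.2), $p_{1/s}$ is then a product density. Dividing its characteristic function by the Gaussian factor shows that $U$ and $B$ are independent. ∎

**Proof of Theorem 2.** If $U$ and $B$ are independent, the tangent part of the sampler is the exact reverse diffusion for $U$ and does not involve $b$. Hence $\mathcal E(t_0)=0$.

For the converse, put $\gamma_0=1/t_0$, $\Pi=\Pi_{\mu^\parallel}$ and $J=J_{\gamma_0}(\mu^\parallel)$. On $\mathcal F_\gamma$,
$$\frac{d\mathbb P}{d\Pi}=\ell_\gamma(\theta_\gamma),\qquad\ell_\gamma=\frac{\Phi_\gamma}{\Phi^\parallel_\gamma\Phi^\perp_\gamma}.$$
Let $p^b_{t_0}$ be the density of $X^\parallel_{t_0}$ given $B=b$. We use the test function
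$$\psi(u,b)=\frac{p^\parallel_{t_0}(u)}{p^b_{t_0}(u)} .$$
Its mean under the true law of $(X^\parallel_{t_0},B)$ is $1$.

By (2.7), under the sampler the law of $B$ given $\mathcal F_{\gamma_0}$ is proportional to $e^{b\cdot\theta_{\gamma_0}-\gamma_0\|b\|^2/2}\mu^\perp(db)$. This is the true law of $B$ given $X_{t_0}^\perp=x^\perp$, evaluated at $x=\hat X_{t_0}$. The average of $p^b_{t_0}(u)$ under this law is $p_{t_0}(u\mid x^\perp)$. Two applications of Jensen's inequality and Lemma 10 give
$$\hat{\mathbb E}\,\psi(\hat X^\parallel_{t_0},B)\ge\hat{\mathbb E}\big[1/\ell_{\gamma_0}(\theta_{\gamma_0})\big]=\mathbb E_\Pi[D_{\gamma_0}]\ge e^{J}. \tag{A.1}$$
If $U$ and $B$ are dependent, then $J>0$. The two joint laws therefore differ, and $\mathcal E(t_0)>0$.

We turn to (3.1). Put $\kappa=R^2/t_0$ and $I_\gamma=I(X_{1/\gamma}^\parallel;X_{1/\gamma}^\perp)$.

*Step 1: a lower bound on $J$.* We use the following result of Bardet et al. (2018, Theorem 1.2). The convolution of $\mathcal N(0,\sigma^2I)$ with a law supported in a ball of radius $a$ satisfies
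$$\operatorname{Var}f\le\sigma^2e^{4a^2/\sigma^2}\,\mathbb E\|\nabla f\|^2 .$$
For $\gamma\le\gamma_0$, the law of $\theta^\perp_\gamma$ thus has Poincaré constant at most $\gamma e^{4\kappa}$.

For fixed $\theta^\perp$, the function $\ell_\gamma$ is a ratio of two mixtures of the laws $\mathcal N(\gamma u,\gamma P_\parallel)$ with $\|u\|\le R$. Its denominator is the law of $\theta^\parallel_\gamma$. The functional $\int f^2/g$ is jointly convex and equals $e^{\gamma\|u-u'\|^2}$ on two such Gaussians. Hence $\mathbb E_\Pi\ell_\gamma^2\le e^{4\kappa}$.

For fixed $\theta^\parallel$, the function $\ell_\gamma$ has $\Pi$-mean one, and $P_\perp\nabla\log\ell_\gamma=h_\gamma$. Since $\mathbb E_\Pi\log\ell_\gamma\le0$, we obtain
$$I_\gamma\le\mathbb E_\Pi\big[(\ell_\gamma-1)\log\ell_\gamma\big]=\mathbb E_\Pi\operatorname{Cov}\big(\ell_\gamma,\log\ell_\gamma\mid\theta_\gamma^\parallel\big)\le\Big(\gamma e^{8\kappa}\,\mathbb E_\Pi\|h_\gamma\|^2\Big)^{1/2}.$$
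By data processing, $I_\gamma$ is nondecreasing in $\gamma$. Integrating over $[\gamma_0/2,\gamma_0]$ gives
$$J\ge\frac{\log2}2\,e^{-8\kappa}I_{\gamma_0/2}^2\ge\frac13\,e^{-8\kappa}I^2_{\gamma_0/2}. \tag{A.2}$$

*Step 2: second moments of $\psi$.* Let $\bar u_b$ be the mean of $\mu^b$. Jensen's inequality, applied to both the numerator and the denominator, gives
$$\psi(t_0\theta^\parallel,b)^2\le e^{\kappa}\int e^{2\theta^\parallel\cdot(u-\bar u_b)}\,\mu^\parallel(du).$$
Under both the true law and the sampler, we can write $\theta^\parallel_{\gamma_0}=\zeta+v$. Here $\zeta\sim\mathcal N(0,\gamma_0P_\parallel)$ is independent of $B$, and $\|v\|\le\gamma_0R$. For the sampler, this follows from $\|m_\gamma\|\le R$ and the Gaussian-mixture form of its initial tangent law. Since $\|u-\bar u_b\|\le2R$, both second moments of $\psi$ are at most $e^{\kappa+4\kappa+8\kappa}=e^{13\kappa}$.

*Step 3: conclusion.* Let $f$ and $\hat f$ be the densities of the two joint laws with respect to a common measure. By (A.1), the Cauchy–Schwarz inequality and the bound $\int(\sqrt f-\sqrt{\hat f})^2\le\mathcal E(t_0)$,
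$$J\le\int\psi\,(\hat f-f)\le\mathcal E(t_0)^{1/2}\Big(2\int\psi^2(f+\hat f)\Big)^{1/2}\le2e^{13\kappa/2}\,\mathcal E(t_0)^{1/2}.$$
Together with (A.2), this gives (3.1). ∎

**Proof of Theorem 3.** Under independence $h\equiv0$, so $\hat{\mathbb P}=\mathbb P$ and the sampler is exact.

Suppose now that $U$ and $B$ are dependent. Assumption 3.1 gives $\nu\otimes\mu^\perp\ll\mu$, so (2.5) holds for $\nu\otimes\mu^\perp$-almost every $z$. For $\nu$-almost every $u$, Jensen's inequality and Lemma 10 yield
$$\int\log r(u+b)\,\mu^\perp(db)\ge\int\mathbb E_{u+b}[\log D_\infty]\,\mu^\perp(db)=J_\infty(\delta_u)>0 .$$
If $\hat\mu=\mu$, then $r=1$ holds $\nu\otimes\mu^\perp$-almost everywhere, and the left side vanishes. Hence $\hat\mu\ne\mu$. ∎

## Appendix B. Proofs of Theorem 4 and Corollary 6

Each likelihood ratio depends on the whole path. We show that, over a balanced family, their geometric mean depends only on its endpoints. Hölder's inequality then integrates out the path. In the Gaussian case, the resulting inequality compares two quadratic forms.

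**Proof of Theorem 4.** Let $D^i$ be the likelihood ratio for $A_i$. All of these ratios are taken with respect to the same measure $\mathbb P$. By linearity,
$$\sum_iw_i\Lambda_\gamma(P_\perp^i)=\alpha\Lambda_\gamma(I).$$
Equations (2.4) and (2.6) therefore give
$$\prod_i(D^i_\gamma)^{w_i}=\frac{\Gamma_\gamma}{\Gamma_{\gamma^*}},\qquad
\Gamma_\gamma=\Phi_\gamma(\theta_\gamma)^{-\alpha}\prod_i\Phi_\gamma^{\perp,i}(\theta_\gamma)^{w_i}. \tag{B.1}$$
Balance implies $\sum_iw_i\|P^i_\perp x\|^2=\alpha\|x\|^2$ and $\sum_iw_i\operatorname{rank}P^i_\perp=\alpha d$. The Gaussian factors in (2.2) thus cancel, and $\Gamma_\gamma=G_{1/\gamma}(\theta_\gamma/\gamma)$ for $\gamma>0$. When $\gamma^*=0$, we have $\Gamma_{\gamma^*}=1$.

We claim that $\Gamma_\gamma\to G_0(Z)$ in $\mathbb P$-probability as $\gamma\to\infty$, where
$$G_0(z)=p(z)^{-\alpha}\prod_ip^{\perp,i}(P^i_\perp z)^{w_i}.$$

Suppose first that $p$ is a density. For each fixed $\xi$, the function $p_t(\cdot+\sqrt t\,\xi)$ converges to $p$ in $L^1$, and hence in $\mu$-measure. So $p_t(X_t)\to p(Z)\in(0,\infty)$ in probability. The same argument applies to each marginal, which proves the claim.

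Suppose next that $p$ is a mass function. Since $Z=\lim\theta_\gamma/\gamma$, Lévy's zero–one law gives, on $\{Z=z\}$,
$$\frac{p(z)\,e^{\theta_\gamma\cdot z-\gamma\|z\|^2/2}}{\Phi_\gamma(\theta_\gamma)}=\mathbb P(Z=z\mid\mathcal F_\gamma)\longrightarrow1 .$$
The same holds for each marginal. The exponential factors cancel in $\Gamma_\gamma$ by balance, and the claim follows again.

Passing to the limit in (B.1) gives
$$\prod_i(D^i_\infty)^{w_i}=\frac{G_0(Z)}{\Gamma_{\gamma^*}}\qquad\mathbb P\text{-almost surely}. \tag{B.2}$$
By (2.5) and Hölder's inequality, for $\mu$-almost every $z$,
$$\prod_ir_i(z)^{w_i}\ge\prod_i\big(\mathbb E_zD^i_\infty\big)^{w_i}\ge G_0(z)\,\mathbb E_z\big[1/\Gamma_{\gamma^*}\big]. \tag{B.3}$$
Multiplying by $p(z)/\prod_ip^{\perp,i}(P^i_\perp z)^{w_i}$ proves both statements. ∎

**Proof of Corollary 6.** Equation (2.3) is linear, so $\hat X_t$ is a centered Gaussian under $\hat{\mathbb P}$. A vague limit of centered Gaussians is either zero or a centered Gaussian. By (B.3), $r_i>0$ almost everywhere, so $\hat\mu_i$ is a nondegenerate centered Gaussian.

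Use the coordinates $y=\Sigma^{-1/2}z$, and let $K_i$ be the precision matrix of $\hat\mu_i$ in these coordinates. Put $\bar K=\sum_iw_iK_i$ and $M=\alpha I-\sum_iw_iH_i$. Up to additive constants,
$$\log r_i=-\tfrac12\,y^\top(K_i-I)y,\qquad\log G_0=\tfrac12\,y^\top My .$$
Letting $y$ tend to infinity along rays in (B.3) gives $\bar K\preceq I-M$.

We have $\mathrm{KL}(\mu\|\hat\mu_i)=\frac12\operatorname{tr}g(K_i)$, where $g(x)=x-1-\log x$. This expression is convex in $K_i$. The function $g$ is nonnegative, decreases on $(0,1]$, and satisfies $g(1-a)\ge a^2/2$ for $0\le a<1$. By Weyl's monotonicity theorem,
$$\sum_iw_i\,\mathrm{KL}(\mu\|\hat\mu_i)\ge\frac12\operatorname{tr}g(\bar K)\ge\frac14\|M_+\|_F^2 .$$

For the pair $A,A^c$, the ranges of $H_1$ and $H_2$ are complementary subspaces whose principal angles have cosines $\rho_j$. The nonzero eigenvalues of $H_1+H_2-I$ are therefore $\pm\rho_j$, and $\|M_+\|_F^2=\frac14\sum_j\rho_j^2$. This gives the first inequality in (4.4). The second follows from
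$$I(U;B)=-\frac12\sum_j\log(1-\rho_j^2)\le\frac{\sum_j\rho_j^2}{2(1-\rho_1^2)}.\qquad∎$$

## Appendix C. Proof of Proposition 7

In part (a), the normal component is identified before the tangent path carries any information, so one likelihood ratio tends to $1$. The product identity (B.2) determines the other. In part (b), we solve the case $\rho=1$ and show that its outcome is stable.

**Proof of (a).** Work under $\mathbb W_{\varepsilon u+b}$, with the same Brownian motion for all $\varepsilon$. Let $e_\gamma$ be the posterior probability of $B\ne b$ given $\theta^\perp_\gamma$. It does not depend on $\varepsilon$, and it almost surely decays exponentially in $\gamma$.

Conditioning also on $\theta^\parallel_\gamma$ multiplies the unnormalized posterior weight of $b'$ by
$$\omega(b')=\sum_{u'}p(u'\mid b')\,e^{\varepsilon\theta^\parallel_\gamma\cdot u'-\gamma\varepsilon^2\|u'\|^2/2}.$$
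Since the table is positive, the ratios $\omega(b')/\omega(b'')$ are bounded uniformly in $\gamma$ and $\varepsilon$. For fixed $\gamma$, they tend to $1$ as $\varepsilon\downarrow0$. Consequently $h_\gamma\to0$ for each $\gamma$, and
$$\|h_\gamma\|+\|b-m_\gamma^\perp\|\le Ce_\gamma .$$

By dominated convergence, $\int_0^\infty\|h_\gamma\|^2d\gamma$ and $\int_0^\infty h_\gamma\cdot(b-m^\perp_\gamma)\,d\gamma$ tend to zero almost surely. Since $d\beta=(b-m^\perp)\,d\gamma+P_\perp dW$, equation (2.4) gives $D_\infty\to1$ in probability. By (B.2), the ratio for $A^c$ then tends in probability to $\bar p/p$.

Fatou's lemma and (2.5) give $\liminf r\ge1$ and $\liminf r'\ge\bar p/p$ at each atom. Both output laws have mass at most one, so these lower limits are limits. ∎

**Proof of (b).** By symmetry it suffices to treat the sampler for $A$ with $b=1$. Write $x_\gamma$ for its tangent coordinate and $y_\gamma=\gamma+W^\perp_\gamma$ for its normal coordinate. Equation (2.3) becomes
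$$dx_\gamma=\tanh\big(x_\gamma+\operatorname{artanh}(\rho\tanh y_\gamma)\big)\,d\gamma+dW^\parallel_\gamma .$$

When $\rho=1$, the sum $s=x+y$ has drift $1+\tanh s$ and diffusion coefficient $\sqrt2$. Its scale density $2/(1+e^{2s})$ is integrable at $+\infty$ and not at $-\infty$. Hence $s_\gamma\to+\infty$ almost surely (Karatzas and Shreve, 1991, Proposition 5.5.22), and so $x_\gamma/\gamma\to1$.

Drive all values of $\rho$ by the same Brownian motion, and fix a path in an event of probability one. Choose $T\ge4$ such that $x_T>3T/4$ for $\rho=1$, and such that $|W^\parallel_\gamma|,|W^\perp_\gamma|\le\gamma/16$ for $\gamma\ge T$. By Grönwall's inequality, $x_T>3T/4$ also holds for all $\rho$ close enough to $1$.

For $\gamma\ge T$ we have $y_\gamma\ge0$. As long as $x_\gamma\ge\gamma/2$, the drift is therefore at least $\tanh2>3/4$, which gives
$$x_\gamma\ge\frac{3\gamma}4-\frac\gamma8>\frac\gamma2 .$$
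So $x_\gamma>\gamma/2$ for all $\gamma\ge T$. The drift then tends to $1$, and $x_\gamma/\gamma\to1$.

It follows that the probability of returning $u=b$ tends to one. Thus $r\to1$ on the two atoms with $u=b$. On the other two atoms, (1.1) and $q'\le1$ give $r\ge\frac12$, and their prior mass tends to zero. Hence $\mathrm{KL}(\mu\|\hat\mu)=-\int\log r\,d\mu\to0$. ∎

## Appendix D. Proof of Theorem 8

For part (a), two bounds on $\log\Phi_\gamma$ show that the denoiser asymptotically contracts the tangent error by the factor $2L^2/(1+L^2)$. For part (b), we find a wrong point on the constraint set that the sampler approaches with positive probability.

**Proof of (a).** Replacing $\theta_\gamma$ by $\theta_\gamma-\gamma z$ translates the prior, so we may assume that $z=0$. Put
$$x_\gamma=\|\theta_\gamma^\parallel\|/\gamma,\qquad y_\gamma=\|\theta_\gamma^\perp\|/\gamma,\qquad c=L/\sqrt{1+L^2}.$$
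Then $y_\gamma\to0$ almost surely and $2c^2<1$.

Consider the posterior law proportional to $e^{\theta_\gamma\cdot z'-\gamma\|z'\|^2/2}\mu(dz')$, and let $a_\gamma^2$ be its second moment. The hypothesis gives $\|P_\parallel z'\|\le c\|z'\|$ on the support, so $\|P_\parallel m_\gamma\|\le ca_\gamma$. The relative entropy of this posterior with respect to $\mu$ is nonnegative. Hence
$$\log\Phi_\gamma(\theta_\gamma)\le\theta_\gamma\cdot m_\gamma-\frac\gamma2a_\gamma^2\le\gamma\Big((cx_\gamma+y_\gamma)a_\gamma-\frac12a_\gamma^2\Big).$$

Fix $\eta\in(0,\frac12)$ with $k:=2c^2+\sqrt\eta<1$. Restricting the integral in (2.2) to the ball of radius $\eta$ gives
$$\log\Phi_\gamma(\theta_\gamma)\ge-\gamma\eta(x_\gamma+y_\gamma)-\frac{\gamma\eta^2}2+\log\mu(\|z'\|\le\eta).$$
The last term is finite because $0$ lies in the support. Combining the two bounds, for all large $\gamma$,
$$a_\gamma^2\le2(cx_\gamma+y_\gamma)a_\gamma+2\eta x_\gamma+\eta^2+o(1)\le2(cx_\gamma+y_\gamma)a_\gamma+\eta(1+x_\gamma)^2 .$$
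Therefore $a_\gamma\le2(cx_\gamma+y_\gamma)+\sqrt\eta\,(1+x_\gamma)$. It follows that, beyond some finite random time $T$,
$$\|P_\parallel m_\gamma\|\le kx_\gamma+2\sqrt\eta .$$

Since $W_\gamma=o(\gamma)$, equation (2.3) now gives a finite random constant $C$ such that, for $\gamma\ge T$,
$$\gamma x_\gamma\le F(\gamma):=C+\int_T^\gamma\big(kx_s+3\sqrt\eta\big)\,ds .$$
Thus $F'\le kF/\gamma+3\sqrt\eta$, and so
$$F(\gamma)\le C'\gamma^k+\frac{3\sqrt\eta}{1-k}\,\gamma .$$
We conclude that $\limsup x_\gamma\le3\sqrt\eta/(1-k)$. Letting $\eta\downarrow0$ proves (a). ∎

**Proof of (b).** Among the support points other than $z$, choose $z'$ to minimize $\|P_\perp(z'-z)\|$. Put $y=P_\parallel z'+b$, so that $\|y-z'\|=\|P_\perp(z'-z)\|>0$.

The hypothesis gives $\|y-z\|=\|P_\parallel(z'-z)\|>\|y-z'\|$. For any other support point $z''$,
$$\|y-z''\|^2=\|P_\parallel(z'-z'')\|^2+\|P_\perp(z''-z)\|^2>\|y-z'\|^2 .$$
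So $y$ lies outside the support, and $z'$ is its unique nearest support point.

Under $\mathbb W_y$, the posterior weight of a support point $z''$ is proportional to
$$p(z'')\exp\Big(W_\gamma\cdot z''-\frac\gamma2\|y-z''\|^2\Big).$$
Hence $g_\gamma:=P_\parallel(m_\gamma(\theta_\gamma)-z')$ almost surely decays exponentially. On $\mathcal F_\gamma$, the density $d\hat{\mathbb P}^b/d\mathbb W_y$ is a positive initial factor times
$$\exp\Big(\int_{\gamma^*}^\gamma g_s\cdot dW_s-\frac12\int_{\gamma^*}^\gamma\|g_s\|^2ds\Big).$$
It therefore has a strictly positive limit, $\mathbb W_y$-almost surely. That limit is the density of the absolutely continuous part of $\hat{\mathbb P}^b$ on $\mathcal F_\infty$. The event $\{\theta_\gamma/\gamma\to y\}$ has $\mathbb W_y$-probability one, so it has positive probability under $\hat{\mathbb P}^b$. ∎
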